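\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ust}{^{\star}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{\LARGE \bf Monotone Event-Triggered Scheduling Is Optimal for Remote Estimation of Gaussian Autoregressive Processes over a Hidden, Positively Correlated Gilbert-Elliott Channel}
\author{Claude}
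\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor observes a scalar Gaussian autoregressive process with coefficient $a\neq 0$, and pays $\lambda>0$ for each attempt to send its value to a fixed linear estimator over a Gilbert-Elliott channel. It learns the channel state only from the ACK/NACK that follows an attempt. The cost is the squared estimation error plus the transmission cost. For positively correlated channels, Dutta and Singh showed that for each value of the error the optimal policy has a threshold in the belief that the channel is good. Their theorem does not say how this threshold varies with the size of the error. We prove that for such channels the optimal policy is also event-triggered: it transmits when the magnitude of the error reaches a level $e\ust(b)$, which is a continuous and strictly decreasing function of the belief $b$. We also find the exact asymptotics of this curve as $b\to0$. With discount factor $\beta$ and bad-to-good transition probability $p_{01}$, the only further condition is $\beta a^2(1-p_{01})<1$, which is necessary for the value function to be finite. The same structure is optimal for the average cost when $a^2(1-p_{01})<1$. For negatively correlated channels and discounted cost, we give an explicit condition under which the belief threshold persists, and an example in which it fails.
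\end{abstract}

\begin{IEEEkeywords}
Remote estimation, Gilbert-Elliott channel, partially observable Markov decision process (POMDP), event-triggered policy, single crossing.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Literature Overview}
In a networked control system, a sensor with a limited energy supply must decide which of its observations are worth sending to a remote estimator. The simplest state-dependent rule is the event-triggered one, which sends a packet when the estimation error is large. It is easy to implement, and its design reduces to a choice of thresholds. It is therefore useful to know when it is optimal.

For a scalar Gaussian source and an ideal channel, optimality of event-triggering is shown in~\cite{Lipsa}. For Markovian fading channels, it is shown in~\cite{Ren} when the sensor knows the current channel state, and in~\cite{CM20} when the sensor learns every channel state with a unit delay. In these models, what the sensor knows about the channel does not depend on its decisions.

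Dutta and Singh~\cite{DS} study a Gilbert-Elliott channel whose state is revealed only by a transmission attempt. An attempt then both carries data and probes the channel, and the state of the problem is a pair $(e,b)$ of error and belief. Let $p_{01}$ and $p_{11}$ be the probabilities that a bad, respectively good, slot is followed by a good one. Assuming $p_{11}\ge p_{01}$ and $a^2(1-p_{01})<1$, their main theorem~\cite[Theorem 4.1]{DS} gives, for each $e$, a threshold $b\ust(e)$ on the belief above which it is optimal to transmit. Dutta, Singh and Bhatnagar~\cite{DSB} consider symmetric unimodal noise, the average cost, and the joint design of scheduler and estimator, under the same two assumptions. The structure stated for the scheduler in~\cite[Theorem 4.1]{DSB} is again a belief threshold that is even in $e$. Neither theorem asserts that $b\ust(e)$ decreases in $|e|$. Both therefore allow a policy that transmits at some error and stays silent at a larger one.

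In related models the scheduler observes an age instead of an error. Belief thresholds for each fixed age are obtained in~\cite{Yao,Wang}. Mitsuhashi and Sasahara~\cite{MS} prove monotonicity in both the holding time and the belief for hidden Markov channels, in an optimal stopping problem with a constant stopping cost. There, monotonicity of the value function determines the shape of the policy. In the model of~\cite{DS} it does not. Idling and a failed attempt both carry the error forward, but they lead to different beliefs. The advantage of transmitting is thus a difference of two increasing functions of $|e|$.

We handle this difference by counting sign changes. Several of our tools are classical: the variation diminishing property of totally positive kernels~\cite{Karlin}, the use of monotone ratios to add single crossing functions (see~\cite{QS}), and the supporting lines of a POMDP value function~\cite{SS}. An early use of total positivity to obtain monotone probing schedules is the inspection problem of~\cite{BHP}.

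\subsection{Contributions}
We keep the model of~\cite{DS}, with scalar Gaussian noise and a fixed linear estimator.
\begin{enumerate}
\item For $p_{11}\ge p_{01}$, we prove that the optimal policy has a threshold in $|e|$ as well as in $b$. One continuous, strictly decreasing curve separates the two actions, and the actions tie only on that curve. We also determine the asymptotics of the curve for small beliefs (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The new ingredient is a family of single crossing properties of the supporting lines, extended beyond the belief interval $[0,1]$, that is preserved by dynamic programming.
\item For the discounted cost, we replace the stability condition of~\cite{DS} by $\beta a^2(1-p_{01})<1$, and show that this cannot be weakened (Proposition~\ref{prop:vi}). The structural result also holds for the average cost if $a^2(1-p_{01})<1$.
\item For the discounted cost and $p_{11}<p_{01}$, we show under the same stability condition that the belief threshold persists if $\beta(p_{01}-p_{11})\le p_{11}$. We also show that it fails for some negatively correlated channels (Proposition~\ref{prop:neg}). Hence the assumption $p_{11}\ge p_{01}$ cannot simply be dropped.
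\end{enumerate}

\section{Problem Formulation}
The sensor observes the process
\[
x(t+1)=ax(t)+w(t),\qquad t=0,1,\ldots,
\]
where the $w(t)$ are i.i.d.\ $\mathcal N(0,1)$. The channel state $c(t)\in\{0,1\}$ is a Markov chain, independent of the source, with $p_{ij}:=\bP(c(t+1)=j\mid c(t)=i)$ and $p_{01},p_{11}>0$. The sensor chooses $u(t)\in\{0,1\}$, where $u(t)=1$ is a transmission attempt and costs $\lambda$. The value $x(t)$ is delivered if and only if $u(t)c(t)=1$. If $u(t)=1$, the sensor learns $c(t)$ before time $t+1$; otherwise it learns nothing about the channel.

The estimator sets $\hat x(t+1)=ax(t)$ after a delivery, and $\hat x(t+1)=a\hat x(t)$ otherwise. The error $e(t):=x(t)-\hat x(t)$ then follows the recursion analyzed in~\cite{DS},
\begin{equation}\label{eq:error}
e(t+1)=\begin{cases}ae(t)+w(t)&\text{if }u(t)c(t)=0,\\ w(t)&\text{if }u(t)c(t)=1.\end{cases}
\end{equation}
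A policy $\phi$ chooses $u(t)$ from the source values up to time $t$ and the earlier decisions and feedback. For $\beta\in(0,1)$ the problem is
\begin{equation}\label{eq:disc}
\min_\phi\ \bE_\phi\sum_{t=0}^\infty\beta^t\bigl(e(t)^2+\lambda u(t)\bigr).
\end{equation}
We let $\beta=1$ stand for the average cost problem
\begin{equation}\label{eq:avg}
\min_\phi\ \limsup_{N\to\infty}\frac1N\,\bE_\phi\sum_{t=0}^{N-1}\bigl(e(t)^2+\lambda u(t)\bigr).
\end{equation}
Throughout, $a\ne0$ and $\lambda>0$. This excludes only the cases in which transmissions are useless or free.

\emph{Notation}: We write $\bR_+=[0,\infty)$, $f^+=\max\{f,0\}$, and
\[
\gamma:=\beta a^2,\qquad \rho:=p_{11}-p_{01}=p_{00}-p_{10},\qquad \cT(z):=p_{01}+\rho z\quad(z\in\bR).
\]
A function $f$ on $\bR_+$ has \emph{linear growth} if it is measurable and $|f(s)|\le C(1+s)$ for some $C$.

\section{POMDP Formulation}
Let $b(t)$ be the conditional probability that $c(t)=1$, given what the sensor knows when it chooses $u(t)$. Then $b(t+1)$ equals $p_{11}$ after an ACK, $p_{01}$ after a NACK, and $\cT(b(t))$ after an idle slot. The pair $(e(t),b(t))$ is the state of the POMDP.

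\subsection{Folding the POMDP}
As in~\cite{CM18,DS}, symmetry lets us discard the sign of the error. We use $s=e^2$ as the folded state. For $f$ of linear growth, define
\[
\cP f(s):=\bE f\bigl((a\sqrt s+w)^2\bigr),\qquad w\sim\mathcal N(0,1).
\]
On functions of several variables, $\cP$ acts on the first one. By~\eqref{eq:error}, the expected value of $f$ at the next squared error is $\cP f(0)$ after a delivery and $\cP f(s)$ otherwise.

\begin{definition}[Single crossing]
$\cS$ is the set of functions $f:\bR_+\to\bR$ for which there are no $s_1<s_2$ with $f(s_1)<0<f(s_2)$.
\end{definition}
Nonnegative functions and nonincreasing functions belong to $\cS$. The next lemma is standard~\cite{Karlin}; a proof is in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
Let $f$ have linear growth with constant $C$.
\begin{itemize}
\item[a)] $\cP$ maps the function $s$ to $a^2s+1$. The function $\cP f$ has linear growth, and on each bounded interval it has a modulus of continuity that depends only on $C$ and $a$.
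\item[b)] If $f\in\cS$, then $\cP f\in\cS$. If moreover $f$ is not zero almost everywhere, then $\cP f(s_1)\le0$ implies $\cP f(s_2)<0$ for all $s_2>s_1$.
\item[c)] If $f$ is nondecreasing, then so is $\cP f$.
\end{itemize}
\end{lemma}

\subsection{Value Iteration}
Let $\beta<1$, and let $V(s,b)$ be the optimal cost in~\eqref{eq:disc} when $e(0)^2=s$ and $b(0)=b$. Put
\[
\cA f(s,b):=s+\beta b\,\cP f(0,p_{11})+\beta(1-b)\,\cP f(s,p_{01}).
\]
The optimal $n$-stage costs satisfy $V_0=0$ and
\begin{equation}\label{eq:vi}
V_{n+1}(s,b)=\min\bigl\{s+\beta\cP V_n(s,\cT(b)),\ \lambda+\cA V_n(s,b)\bigr\},
\end{equation}
where the two terms correspond to $u=0$ and $u=1$.

\begin{assumption}\label{as:stab}
$\gamma p_{00}<1$, that is, $\beta a^2(1-p_{01})<1$.
\end{assumption}
Since $\rho\le p_{00}$, this assumption implies $\gamma\rho<1$.

\begin{proposition}\label{prop:vi}
Let $\beta<1$. If Assumption~\ref{as:stab} fails, then $V(s,b)=\infty$ for all $s$ and all $b<1$. If it holds, then:
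\begin{itemize}
\item[a)] $V_n\uparrow V$, the function $V$ is a fixed point of~\eqref{eq:vi}, and a stationary policy that attains the minimum there is optimal.
\item[b)] $V(s,b)-\bigl(1+\frac{(1-b)\gamma}{1-\gamma p_{00}}\bigr)s$ is bounded.
\item[c)] $V(s,b)-s$ is nondecreasing in $s$ and concave in $b$. If $\rho\ge0$, it is nonincreasing in $b$.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:vi}. The monotonicity statements correspond to parts (A) and (B) of~\cite[Theorem 4.1]{DS}.

Under Assumption~\ref{as:stab}, we measure costs relative to the cost after a delivery. Set
\[
m:=\cP V(0,p_{11}),\qquad g:=(1-\beta)m,\qquad h:=V-m,\qquad d(s):=s-g.
\]
The optimality equation becomes
\begin{equation}\label{eq:rel}
h=\cB h,\qquad \cP h(0,p_{11})=0,
\end{equation}
where
\[
\cB f(s,b):=d(s)+\min\bigl\{\beta\cP f(s,\cT(b)),\ \lambda+\beta(1-b)\cP f(s,p_{01})\bigr\}.
\]
For $\beta=1$, equation~\eqref{eq:rel} is the average cost optimality equation in the unknowns $(g,h)$. For $\beta<1$ we will use the identity
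\begin{equation}\label{eq:delta}
\cP d=a^2d+\delta,\qquad\text{where }\ \delta:=1-(1-a^2)g\ge0.
\end{equation}
The inequality is clear if $a^2\ge1$, since $g\ge0$. If $a^2<1$, never transmitting from $e(0)\sim\mathcal N(0,1)$ gives $\bE e(t)^2\le1/(1-a^2)$ for all $t$, so that $g\le1/(1-a^2)$.

Given a solution of~\eqref{eq:rel}, define
\begin{equation}\label{eq:defs}
\begin{gathered}
W(s,b):=\beta\cP h(s,\cT(b)),\qquad F(s):=W(s,0),\qquad v:=d+p_{10}F,\\
X(s,b):=W(s,b)-(1-b)F(s),\qquad Y:=\min\{\lambda,X\}.
\end{gathered}
\end{equation}
Thus $X$ is the benefit of an attempt before its price is paid. Transmitting attains the minimum in~\eqref{eq:rel} if and only if $X\ge\lambda$, and idling does if and only if $X\le\lambda$. We have $X(s,0)=0$ and $h=d+(1-b)F+Y$. Substituting the latter into~\eqref{eq:defs}, and using $1-\cT(b)=bp_{10}+(1-b)p_{00}$, gives
\begin{align}
F&=\beta\cP\bigl[d+p_{00}F+Y(\cdot,p_{01})\bigr],\label{eq:F}\\
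X(\cdot,b)&=\beta\cP\bigl[bv+Y(\cdot,\cT(b))-(1-b)Y(\cdot,p_{01})\bigr].\label{eq:X}
\end{align}

\section{Structural Results for the Optimal Policy}
\begin{definition}[Monotone event-triggered policy]
A policy is monotone event-triggered if there is a nonincreasing function $s\ust:(0,1]\to\bR_+$ such that it transmits exactly when $b>0$ and $e^2\ge s\ust(b)$.
\end{definition}

\begin{assumption}\label{as:pos}
$p_{11}\ge p_{01}$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $a\ne0$, $\lambda>0$ and $\beta\in(0,1]$, and let Assumptions~\ref{as:stab} and~\ref{as:pos} hold. Let $X$ be given by~\eqref{eq:defs}, with $h=V-m$ if $\beta<1$, and with $h$ the solution of~\eqref{eq:rel} constructed in Lemma~\ref{lem:limit} if $\beta=1$. There is a function $s\ust:(0,1]\to(0,\infty)$ with the following properties:
\begin{itemize}
\item[(A)] $X(s,b)<\lambda$ for $s<s\ust(b)$, and $X(s,b)>\lambda$ for $s>s\ust(b)$.
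\item[(B)] $s\ust$ is continuous and strictly decreasing.
\item[(C)] $\displaystyle\lim_{b\downarrow0}\,b\,s\ust(b)=\frac{\lambda(1-\gamma p_{00})}{\gamma(1-\gamma\rho)}$.
\item[(D)] The monotone event-triggered policy defined by $s\ust$ is optimal for~\eqref{eq:disc} if $\beta<1$, and for~\eqref{eq:avg} if $\beta=1$.
\end{itemize}
\end{theorem}

The obstacle to proving (A) is the negative term in~\eqref{eq:X}. We will show that $Y(\cdot,b)$ and $\lambda-Y(\cdot,b)$ both grow no faster than $v$, in the following sense.

\begin{definition}
For a nondecreasing $r:\bR_+\to\bR$, let $\cC(r)$ be the set of functions $f:\bR_+\to\bR_+$ such that $f/r$ is nonincreasing on $\{r>0\}$.
\end{definition}
Unlike $\cS$, the set $\cC(r)$ is a convex cone. It contains every nonnegative nonincreasing function.

\begin{lemma}\label{lem:cone}
If $f\in\cC(r)$, then $f-\theta r\in\cS$ for all $\theta\ge0$. Conversely, if $f$ is real-valued and $f-\theta r\in\cS$ for all $\theta>0$, then $f^+\in\cC(r)$.
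\end{lemma}
\begin{IEEEproof}
Let $f\in\cC(r)$ and $f(s_1)<\theta r(s_1)$. Then $r(s_1)>0$, so $f/r<\theta$ on $[s_1,\infty)$. For the converse, suppose $s_1<s_2$, $r(s_1)>0$ and $f^+(s_1)/r(s_1)<\theta<f^+(s_2)/r(s_2)$. Then $\theta>0$, and $f-\theta r$ is negative at $s_1$ and positive at $s_2$.
\end{IEEEproof}

\subsection{Properties Preserved by Dynamic Programming}
In this subsection $\beta<1$ and both assumptions hold. We iterate $\cB$ with $g$ fixed at its true value, starting from the cost of transmitting until the first delivery. Let
\begin{equation}\label{eq:F0}
F_0:=\sum_{j\ge0}\beta^{j+1}p_{00}^{\,j}\,\cP^{j+1}(d+\lambda),\qquad h_0:=d+\lambda+(1-b)F_0,\qquad h_{n+1}:=\cB h_n.
\end{equation}
The series converges because $\gamma p_{00}<1$ and $p_{00}<1$. Its sum is affine with slope $\gamma/(1-\gamma p_{00})$, and satisfies $F_0=\beta\cP h_0(\cdot,p_{01})$. Hence $h_1\le h_0$, and $h_0-h$ is bounded by Proposition~\ref{prop:vi}b). The operator $\cB$ is monotone and shrinks uniform distances by the factor $\beta$. Therefore $h_n\downarrow h$ uniformly.

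Define $W_{n+1},F_{n+1},v_{n+1},X_{n+1},Y_{n+1}$ by~\eqref{eq:defs} with $h_n$ in place of $h$. Also set $Y_0:=\lambda$ and $v_0:=d+p_{10}F_0$. Then $h_n=d+(1-b)F_n+Y_n$ for all $n\ge0$. Consequently~\eqref{eq:F} and~\eqref{eq:X} hold with index $n+1$ on the left and index $n$ on the right.

By induction, $h_n$, $W_{n+1}$, $F_n$ and $v_n$ are nondecreasing in $s$, and $h_n$ is concave in $b$. Proposition~\ref{prop:vi}c) gives $W\ge\beta\cP h(0,p_{11})=0$. Since $h_n\ge h$, it follows that $W_{n+1}\ge0$ and $F_n\ge0$. The concave function $X_{n+1}(s,\cdot)$ equals $0$ at $b=0$ and $W_{n+1}(s,1)$ at $b=1$, so it is nonnegative. Thus
\begin{equation}\label{eq:signs}
W_{n+1}\ge0,\qquad F_n\ge0,\qquad 0\le Y_n\le\lambda,\qquad h_n\ge d.
\end{equation}

Next we select supporting lines of $h_n(s,\cdot)-d(s)$. Let $D_0(s,b):=F_0(s)$ and
\[
D_{n+1}(s,b):=\begin{cases}F_{n+1}(s)&\text{if }X_{n+1}(s,b)\ge\lambda,\\
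D^0_{n+1}(s,b):=\beta\rho\,\cP D_n(s,\cT(b))&\text{otherwise.}\end{cases}
\]
Here $D^0_{n+1}$ is defined by the same formula for all $(s,b)$. These functions are nonnegative and have linear growth. For $b\in[0,1]$ and \emph{every real} $z$, put
\[
L_n(s,b,z):=h_n(s,b)-d(s)-(z-b)D_n(s,b).
\]
Then $L_{n+1}$ equals $L^1_{n+1}$ where $X_{n+1}(s,b)\ge\lambda$, and $L^0_{n+1}$ elsewhere, with
\begin{align}
L^1_{n+1}(s,z)&:=\lambda+(1-z)F_{n+1}(s),\notag\\
L^0_{n+1}(s,b,z)&:=W_{n+1}(s,b)-(z-b)D^0_{n+1}(s,b)=\beta\cP\bigl[d+L_n(\cdot,\cT(b),\cT(z))\bigr](s).\label{eq:L0}
\end{align}
Induction on $n$ now gives, for $z\in[0,1]$,
\begin{equation}\label{eq:support}
L_n(s,b,z)\ge h_n(s,z)-d(s)\ge0,\qquad L^0_{n+1}(s,b,z)\ge W_{n+1}(s,z)\ge0.
\end{equation}
In each chain the first inequality is an equality at $z=b$. So the concave functions $h_n(s,\cdot)$ and $W_{n+1}(s,\cdot)$ have supporting lines at every point of $[0,1]$, including the endpoints. They are therefore Lipschitz, with derivatives $-D_n$ and $-D^0_{n+1}$ almost everywhere. Finally, with $G_{n+1}:=F_{n+1}-D^0_{n+1}$,
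\begin{equation}\label{eq:gap}
L^0_{n+1}(s,b,z)-L^1_{n+1}(s,z)=X_{n+1}(s,b)-\lambda+(z-b)G_{n+1}(s,b).
\end{equation}

\begin{proposition}\label{prop:ind}
For every $n\ge0$ and $b\in[0,1]$:
\begin{itemize}
\item[(P1)] $L_n(\cdot,b,0)\le\lambda+F_n$.
\item[(P2)] $D_n(\cdot,b)$ is nondecreasing.
\item[(P3)] $L_n(\cdot,b,z)-\eta d+\kappa\in\cS$ whenever
\begin{equation}\label{eq:adm}
\eta\ge0,\qquad\kappa\ge0,\qquad b\le z\le1+p_{10}\eta.
\end{equation}
\item[(P4)] $Y_n(\cdot,b)$ and $\lambda-Y_n(\cdot,b)$ belong to $\cC(v_n)$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
We first record a fact that is used twice. If $f\in\cC(d)$ is nondecreasing, then
\begin{equation}\label{eq:txline}
\lambda+(1-z)f-\eta d+\kappa\in\cS\qquad\text{for all }z\in\bR\text{ and }\eta,\kappa\ge0.
\end{equation}
For $z\le1$ this follows from Lemma~\ref{lem:cone}. For $z>1$ the function is nonincreasing.

We argue by induction on $n$. The function $F_0$ is a positive multiple of $d$ plus the constant $F_0(g)\ge0$, so $F_0\in\cC(d)$. Since $L_0=\lambda+(1-z)F_0$, property (P3) for $n=0$ follows from~\eqref{eq:txline}. The other properties are immediate for $n=0$. Now assume (P1)--(P4) at stage $n$ for all beliefs. We prove them at stage $n+1$ in five steps.

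\textbf{Step I:} \emph{(P1) holds at stage $n+1$.} This step is a supporting-line version of the inequality used in~\cite[Lemma 1(c)]{Yao} and~\cite[Theorem 4.1(C)]{DS}. The inequality
\[
L_n(\cdot,\cT(b),z)\le\lambda+(1-z)F_n
\]
holds at $z=0$ by (P1), and at $z=\cT(b)$ because $Y_n\le\lambda$. Both sides are affine in $z$, so it holds at $z=p_{01}\in[0,\cT(b)]$. Using~\eqref{eq:gap}, \eqref{eq:L0} and~\eqref{eq:F}, we obtain
\begin{equation}\label{eq:intercept}
X_{n+1}(\cdot,b)-bG_{n+1}(\cdot,b)=L^0_{n+1}(\cdot,b,0)-F_{n+1}\le\beta\cP\bigl[\lambda-Y_n(\cdot,p_{01})\bigr]\le\beta\lambda.
\end{equation}
As $L^1_{n+1}(\cdot,0)=\lambda+F_{n+1}$, this proves (P1). It also shows that
\begin{equation}\label{eq:Gpos}
X_{n+1}(s,b)\ge\lambda\quad\Longrightarrow\quad G_{n+1}(s,b)>0.
\end{equation}

\textbf{Step II:} \emph{(P3) holds for each action separately.} Fix parameters satisfying~\eqref{eq:adm}, and let
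\[
\Phi^0:=L^0_{n+1}(\cdot,b,z)-\eta d+\kappa,\qquad \Phi^1:=L^1_{n+1}(\cdot,z)-\eta d+\kappa.
\]
We claim that
\begin{equation}\label{eq:strict}
\Phi^0(s_1)<0\quad\Longrightarrow\quad\Phi^0(s_2)<0\ \text{ for all }s_2>s_1.
\end{equation}
By~\eqref{eq:delta}, $d=\beta\cP[(d-\delta)/\gamma]$. Hence~\eqref{eq:L0} gives
\begin{equation}\label{eq:Phi0}
\Phi^0=\beta\cP\bigl[L_n(\cdot,\cT(b),\cT(z))-\eta'd+\kappa'\bigr],\qquad
\eta':=\frac\eta\gamma-1,\qquad\kappa':=\frac{\eta\delta}\gamma+\frac\kappa\beta\ge0.
\end{equation}

Case i) $\eta>\gamma$. Then $\eta'>0$. Since $0\le\rho<1/\gamma$,
\[
\cT(b)\le\cT(z)=1-p_{10}+\rho(z-1)\le1+p_{10}(\rho\eta-1)\le1+p_{10}\eta'.
\]
So the new parameters satisfy~\eqref{eq:adm}, and the bracket in~\eqref{eq:Phi0} belongs to $\cS$ by (P3). Lemma~\ref{lem:kernel}b) gives~\eqref{eq:strict}.

Case ii) $0\le\eta\le\gamma$. Since $D^0_{n+1}\ge0$ and $\kappa\ge0$,
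\[
\Phi^0\ge L^0_{n+1}(\cdot,b,1+p_{10}\eta)-\eta d.
\]
The right side is affine in $\eta$. At $\eta=0$ it is nonnegative by~\eqref{eq:support}. At $\eta=\gamma$, by~\eqref{eq:Phi0}, it equals $\beta\cP[L_n(\cdot,\cT(b),z')+\delta]$ with $z'=1-p_{10}(1-\gamma\rho)\in[0,1]$. This is also nonnegative by~\eqref{eq:support}. Hence $\Phi^0\ge0$, and~\eqref{eq:strict} holds vacuously.

Taking $b=z=\kappa=0$ in~\eqref{eq:strict} shows that $F_{n+1}-\eta d\in\cS$ for all $\eta\ge0$. By Lemma~\ref{lem:cone}, $F_{n+1}\in\cC(d)$. Then~\eqref{eq:txline} gives $\Phi^1\in\cS$. Moreover, for $\theta>0$ the function
\[
F_{n+1}-\theta v_{n+1}=(1-\theta p_{10})F_{n+1}-\theta d
\]
belongs to $\cS$: use Lemma~\ref{lem:cone} if $\theta p_{10}\le1$, and note that it is nonincreasing otherwise. Therefore
\begin{equation}\label{eq:Fv}
F_{n+1}\in\cC(v_{n+1}).
\end{equation}

\textbf{Step III:} \emph{The transmission set is a half-line, and $\lambda-Y_{n+1}(\cdot,b)\in\cC(v_{n+1})$.} Consider the nondecreasing function
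\[
B:=p_{10}F_{n+1}+\beta\rho\,\cP d=\beta\cP\bigl[p_{00}v_n+p_{10}Y_n(\cdot,p_{01})\bigr].
\]
The second expression follows from~\eqref{eq:F} and $p_{10}+\rho=p_{00}$. We show that $\lambda-X_{n+1}(\cdot,b)-\theta B\in\cS$ for every $\theta\ge0$.

Case i) $\theta p_{10}\le1-b$. By~\eqref{eq:X},
\begin{align}
\lambda-X_{n+1}(\cdot,b)-\theta B=\beta\cP\Bigl[&\tfrac{1-\beta}{\beta}\lambda+\bigl(\lambda-Y_n(\cdot,\cT(b))\bigr)\notag\\
&+(1-b-\theta p_{10})Y_n(\cdot,p_{01})-(b+\theta p_{00})v_n\Bigr].\label{eq:key}
\end{align}
By (P4), the sum of the first three terms in the bracket lies in $\cC(v_n)$. The bracket is thus in $\cS$ by Lemma~\ref{lem:cone}, and Lemma~\ref{lem:kernel}b) applies.

Case ii) $\theta p_{10}>1-b$. The function equals
\[
\lambda-W_{n+1}(\cdot,b)-\bigl(\theta p_{10}-(1-b)\bigr)F_{n+1}-\theta\beta\rho\,\cP d,
\]
which is nonincreasing.

Lemma~\ref{lem:cone} now gives $\lambda-Y_{n+1}(\cdot,b)=(\lambda-X_{n+1}(\cdot,b))^+\in\cC(B)$. By~\eqref{eq:delta},
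\[
B=\gamma\rho\,v_{n+1}+(1-\gamma\rho)p_{10}F_{n+1}+\beta\rho\delta.
\]
If $\rho>0$, this and~\eqref{eq:Fv} show that $B/v_{n+1}$ is positive and nonincreasing on $\{v_{n+1}>0\}$. Multiplying the two ratios gives $\lambda-Y_{n+1}(\cdot,b)\in\cC(v_{n+1})$. If $\rho=0$, then $X_{n+1}=bF_{n+1}$, so $\lambda-Y_{n+1}(\cdot,b)$ is nonincreasing and the same conclusion holds.

Finally, apply Lemma~\ref{lem:kernel}a), b) to~\eqref{eq:key} with $\theta=0$. It shows that for some $\sigma\in[0,\infty]$, depending on $b$,
\begin{equation}\label{eq:halfline}
\{s:X_{n+1}(s,b)\ge\lambda\}=[\sigma,\infty).
\end{equation}
(If the bracket vanishes almost everywhere, take $\sigma=0$.)

\textbf{Step IV:} \emph{(P2) and (P3) hold at stage $n+1$.} The functions $D^0_{n+1}(\cdot,b)$ and $F_{n+1}$ are nondecreasing, the first by (P2) and Lemma~\ref{lem:kernel}c). By Step II, $\Phi^0$ and $\Phi^1$ belong to $\cS$. So there is nothing more to prove if $\sigma\in\{0,\infty\}$. Let $0<\sigma<\infty$.

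By~\eqref{eq:Gpos}, $D^0_{n+1}(\sigma,b)<F_{n+1}(\sigma)$. Together with~\eqref{eq:halfline}, this gives (P2).

The function in (P3) equals $\Phi^0$ on $[0,\sigma)$ and $\Phi^1$ on $[\sigma,\infty)$. Since $z\ge b$, \eqref{eq:gap} and~\eqref{eq:Gpos} give $\Phi^1(\sigma)\le\Phi^0(\sigma)$. Suppose $\Phi^0(s_1)<0$ for some $s_1<\sigma$. Then $\Phi^0(\sigma)<0$ by~\eqref{eq:strict}, so $\Phi^1(\sigma)<0$, and hence $\Phi^1\le0$ on $[\sigma,\infty)$. This gives (P3).

\textbf{Step V:} \emph{$Y_{n+1}(\cdot,b)\in\cC(v_{n+1})$ for all $b$.} In this step we omit the index $n+1$. Fix $s_1<s_2$ with $v(s_1)>0$, and put $y_i(b):=Y(s_i,b)/v(s_i)$ for $i=1,2$. These functions are Lipschitz and vanish at $0$. Where they are differentiable,
\[
y_i'(b)=\frac{F(s_i)-D(s_i,b)}{v(s_i)}.
\]
We must show $y_2\le y_1$. Suppose $y_2-y_1$ is positive at some point. Integrating its derivative from the last zero before that point, we find $b\in(0,1)$ at which both functions are differentiable and
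\begin{equation}\label{eq:contra}
y_2(b)>y_1(b),\qquad y_2'(b)>y_1'(b).
\end{equation}
Let
\[
Z_i:=d(s_i)+p_{10}D(s_i,b)=v(s_i)\bigl(1-p_{10}y_i'(b)\bigr).
\]
By (P2), just proved, $Z_1\le Z_2$.

Case i) $Z_1\le0$. Then $p_{10}>0$, because $v(s_1)>0$. Also $Z_2/v(s_2)\ge Z_1/v(s_2)\ge Z_1/v(s_1)$. This means $y_2'(b)\le y_1'(b)$, contradicting~\eqref{eq:contra}.

Case ii) $Z_1>0$. We have $L(\cdot,b,z)=Y+(z-b)(F-D)+(1-z)F$. Hence, for $\eta\ge0$,
\[
\psi_i(\eta):=\frac{L(s_i,b,1+p_{10}\eta)-\eta d(s_i)}{v(s_i)}=y_i(b)+(1-b+p_{10}\eta)\,y_i'(b)-\eta.
\]
By~\eqref{eq:contra}, $\psi_2>\psi_1$ on $\bR_+$. The affine function $\psi_1$ has slope $-Z_1/v(s_1)<0$, and $\psi_1(0)\ge0$ by~\eqref{eq:support}. So it has a zero $\eta_0\ge0$. For $\eta$ slightly larger than $\eta_0$ we get $\psi_1(\eta)<0<\psi_2(\eta)$. This contradicts (P3) at stage $n+1$, with $\kappa=0$ and $z=1+p_{10}\eta$.

Steps III and V give (P4), and the induction is complete.
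\end{IEEEproof}

\subsection{The Switching Curve}
The next lemma passes to the limits $n\to\infty$ and $\beta\uparrow1$. It is proved in Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:limit}
Let $\beta\in(0,1]$, and let Assumptions~\ref{as:stab} and~\ref{as:pos} hold. Equation~\eqref{eq:rel} has a solution $(g,h)$ of linear growth, with $h=V-m$ if $\beta<1$, such that:
\begin{itemize}
\item[a)] $v$ is nondecreasing, and $Y(\cdot,b)$ and $\lambda-Y(\cdot,b)$ belong to $\cC(v)$ for all $b$.
\item[b)] $X(s,\cdot)$ is continuous on $[0,1]$. With $\Lambda:=\beta\cP[\lambda-Y(\cdot,p_{01})]$, the ratio $(X(s,b)-\Lambda(s))/b$ is nondecreasing in $b\in(0,1]$.
\item[c)] The policy that transmits exactly when $X\ge\lambda$ is optimal.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Iterate~\eqref{eq:F}. Since $Y$ is bounded and $(\beta p_{00})^j\cP^jF\to0$, we get $F(s)=\gamma s/(1-\gamma p_{00})+O(1)$. Then~\eqref{eq:X} gives
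\begin{equation}\label{eq:asym}
X(s,b)=b\bigl(ks+O(1)\bigr)+\beta\cP\bigl[Y(\cdot,\cT(b))-Y(\cdot,p_{01})\bigr](s),\qquad k:=\frac{\gamma(1-\gamma\rho)}{1-\gamma p_{00}}>0,
\end{equation}
where $O(1)$ is uniform in $(s,b)$. Hence $X(s,b)\to\infty$ as $s\to\infty$, for each $b>0$. In particular $Y(s,p_{01})=\lambda$ for large $s$, so $\Lambda<\lambda$ everywhere. Lemma~\ref{lem:limit}b) now yields
\begin{equation}\label{eq:strictb}
X(s,b)\ge\lambda\ \text{ and }\ b<b'\le1\quad\Longrightarrow\quad X(s,b')>\lambda.
\end{equation}
Since $X(0,1)=\beta\cP h(0,p_{11})=0$, it follows that $X(0,b)<\lambda$ for all $b$.

(A) Fix $b>0$. By~\eqref{eq:X},
\[
\lambda-X(\cdot,b)=\beta\cP\Bigl[\tfrac{1-\beta}\beta\lambda+\bigl(\lambda-Y(\cdot,\cT(b))\bigr)+(1-b)Y(\cdot,p_{01})-bv\Bigr].
\]
The bracket belongs to $\cS$ by Lemmas~\ref{lem:limit}a) and~\ref{lem:cone}. The left side is continuous, positive at $0$, and negative for large $s$. By Lemma~\ref{lem:kernel}b), it is strictly negative after its first zero. Let $s\ust(b)$ be that zero.

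(B) If $b<b'$, then~\eqref{eq:strictb} gives $X(s\ust(b),b')>\lambda$, so $s\ust(b')<s\ust(b)$. For continuity, let $s_1<s\ust(b)<s_2$. The inequalities $X(s_1,b)<\lambda<X(s_2,b)$ persist for all $b'$ near $b$, and then $s_1<s\ust(b')<s_2$.

(C) For fixed $s$, $X(s,b)\to0$ as $b\downarrow0$. Hence $s\ust(b)\to\infty$. Since $\cT(b)\ge p_{01}$, the bracket in~\eqref{eq:asym} vanishes on $[s\ust(p_{01}),\infty)$, and it is bounded by $\lambda$ in absolute value. So the last term of~\eqref{eq:asym} tends to $0$ as $s\to\infty$, uniformly in $b$. Setting $s=s\ust(b)$ gives $\lambda=k\,b\,s\ust(b)+o(1)$.

(D) This follows from (A), $X(s,0)=0$ and Lemma~\ref{lem:limit}c).
\end{IEEEproof}

We now return to the original variables. Let $e\ust:=\sqrt{s\ust}$.

\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{itemize}
\item[a)] It is optimal to transmit exactly when $|e|\ge e\ust(1)$ and $b\ge b\ust(|e|)$, where $b\ust:[e\ust(1),\infty)\to(0,1]$ is the inverse of $e\ust$. The belief threshold $b\ust$ is continuous and strictly decreasing, and $e^2\,b\ust(|e|)\to\lambda/k$ as $|e|\to\infty$, with $k$ as in~\eqref{eq:asym}.
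\item[b)] As idle slots accumulate, the error threshold is nonincreasing if the last attempt failed, and nondecreasing if it succeeded. In both cases it converges to $e\ust(\pi)$, where $\pi=p_{01}/(1-\rho)$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Part a) restates the theorem. For b), the belief after an attempt and $j$ idle slots is $\cT^j(p_{01})$ or $\cT^j(p_{11})$. Since $0\le\rho<1$, these converge monotonically to $\pi$ from below and from above, respectively.
\end{IEEEproof}

\begin{remark}
In~\cite{DSB} the error is charged after the transmission. By~\eqref{eq:error},
\[
\bE\sum_t\beta^te(t)^2=e(0)^2+\frac\beta{1-\beta}+\gamma\,\bE\sum_t\beta^t\bigl(1-u(t)c(t)\bigr)e(t)^2.
\]
So, for Gaussian noise and the fixed linear estimator, that discounted problem is~\eqref{eq:disc} with price $\gamma\lambda$, and Theorem~\ref{thm:main} applies to it too.
\end{remark}

\subsection{Negatively Correlated Channels}
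\begin{proposition}\label{prop:neg}
Let $\beta\in(0,1)$.
\begin{itemize}
\item[a)] Suppose that Assumption~\ref{as:stab} holds and $0<\beta(p_{01}-p_{11})\le p_{11}$. If transmitting is optimal at $(s,b)$, then it is optimal at $(s,b')$ for every $b'\in[b,1]$.
\item[b)] Let $a=1$ and $p_{01}=1$. There exist $\lambda,p_{11},s_0>0$ and $b<1$ such that transmitting is the only optimal action at $(s_0,b)$, while idling is the only optimal action at $(s_0,1)$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
a) We use the iteration~\eqref{eq:vi}. Put
\[
\hat X_n(s,b):=s+\beta\cP V_n(s,\cT(b))-\cA V_n(s,b),\qquad \hat Y_n:=\min\{\lambda,\hat X_n\}.
\]
Then $\hat X_n\to X$. Both $\hat X_n$ and $\hat Y_n$ vanish at $b=0$, and are concave and Lipschitz in $b$, with a Lipschitz constant of linear growth in $s$. It suffices to show that $(\lambda-\hat X_n)/b$ is nonincreasing in $b$ for each $n$. This holds for $\hat X_0=0$. Assume it for $n$. Taking positive parts, it also holds for $(\lambda-\hat Y_n)/b$.

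We have $V_{n+1}=\cA V_n+\hat Y_n$, and $\cA V_n$ is affine in $b$. Hence $\hat X_{n+1}(\cdot,b)-\beta\cP[\hat Y_n(\cdot,\cT(b))-\hat Y_n(\cdot,p_{01})]$ is proportional to $b$. Let $b\in(0,1)$ and $z=\cT(b)\in(p_{11},p_{01})$, and write $\partial^\pm$ for one-sided derivatives in the belief. Then
\begin{align*}
\hat X_{n+1}-b\,\partial^+\hat X_{n+1}
&=\beta\cP\bigl[\hat Y_n(\cdot,z)+(p_{01}-z)\,\partial^-\hat Y_n(\cdot,z)-\hat Y_n(\cdot,p_{01})\bigr]\\
&\le\beta\cP\Bigl[\frac{p_{01}}z\hat Y_n(\cdot,z)-\hat Y_n(\cdot,p_{01})\Bigr]
\le\beta\lambda\Bigl(\frac{p_{01}}z-1\Bigr)\le\lambda.
\end{align*}
The first inequality uses $\partial^-\hat Y_n(\cdot,z)\le\hat Y_n(\cdot,z)/z$, which follows from concavity. The second uses the induction hypothesis, and the third the condition on the channel. So $(\lambda-\hat X_{n+1})/b$ has a nonpositive derivative almost everywhere, as required.

b) Let $\lambda\le1$ and $p_{11}=\epsilon$. The constants $C_i$ below depend only on $\beta$. Under any policy and either initial channel state, $\bE e(t)^2\le s+t$, so the cost lies in $[0,C_1(1+s)]$. Thus $V(s,\cdot)$ is an infimum of affine functions with slopes at most $C_1(1+s)$ in absolute value. Since $X(s,0)=0$, this gives $Y(s,\epsilon)\le X(s,\epsilon)\le C_2\epsilon(1+s)$.

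By Proposition~\ref{prop:vi}c), $X(s,z)\ge zX(s,1)\ge\beta zs$ for $z\in[0,1]$. Choose $b,\tau\in(0,1)$ with $b(\tau+\beta)>1$. Since $X(0,1)=0$, there is $s_0\in(0,1/\beta]$ with $X(s_0,1)=\tau\lambda<\lambda$. As $\cT(b)\ge1-b$, the nonnegative function $Y(\cdot,\cT(b))$ equals $\lambda$ on $[r,\infty)$, where $r:=\lambda/(\beta(1-b))$. Also $\bP((\sqrt{s_0}+w)^2<r)\le\sqrt r$. Identity~\eqref{eq:X}, which holds for either sign of $\rho$, gives
\begin{align*}
X(s_0,b)&=bX(s_0,1)+\beta\cP\bigl[Y(\cdot,\cT(b))-bY(\cdot,\epsilon)-(1-b)Y(\cdot,1)\bigr](s_0)\\
&\ge\lambda\bigl(b(\tau+\beta)-\sqrt r\bigr)-C_3\epsilon.
\end{align*}
This exceeds $\lambda$ if we first take $\lambda$ small and then take $\epsilon$ small.
\end{IEEEproof}

\section{Conclusion}
For a scalar Gaussian source, a fixed linear estimator and a positively correlated Gilbert-Elliott channel, event-triggering remains optimal when transmissions also serve to probe the channel. Under the stability condition, the belief thresholds of~\cite{DS} form one continuous, strictly decreasing curve, for both the discounted and the average cost. Once it has made its first attempt, the sensor therefore needs only two monotone sequences of error thresholds, indexed by the time since the last ACK or NACK.

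Two questions remain open. Our induction uses $\rho\ge0$, and we do not know whether the error threshold persists for negatively correlated channels. It also uses total positivity of the folded Gaussian kernel, which a general symmetric unimodal noise need not have.

\appendices
\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
The density of $|a\sqrt s+w|$ at $y\ge0$ is
\[
K(s,y)=\sqrt{2/\pi}\,\exp\bigl(-(y^2+a^2s)/2\bigr)\cosh\bigl(|a|\sqrt s\,y\bigr).
\]

a) We have $\bE(a\sqrt s+w)^2=a^2s+1$, which also gives linear growth. Further,
\[
|\cP f(s)-\cP f(s')|\le C\int_0^\infty(1+y^2)\,|K(s,y)-K(s',y)|\,dy.
\]
By dominated convergence and compactness, this tends to $0$ with $|s-s'|$, uniformly on bounded intervals.

b) We may assume that $f$ is not zero almost everywhere. If $f\ge0$, then $\cP f>0$ and there is nothing to prove. Otherwise let $y_0:=\inf\{y\ge0:f(y^2)<0\}$. Then $f(y^2)\ge0$ for $y<y_0$, and $f(y^2)\le0$ for $y>y_0$. For $s_1<s_2$, the ratio $R(y):=K(s_2,y)/K(s_1,y)$ is positive. It is strictly increasing, because $\xi\tanh(\xi y)$ is strictly increasing in $\xi\ge0$ for $y>0$. Hence
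\[
\cP f(s_2)-R(y_0)\,\cP f(s_1)=\int_0^\infty f(y^2)\bigl(R(y)-R(y_0)\bigr)K(s_1,y)\,dy<0.
\]

c) Apply b) to $\theta-f$ for every constant $\theta$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:vi}}\label{app:vi}
By induction from~\eqref{eq:vi}, each $V_n$ has linear growth and is concave in $b$, and $V_n-s$ is nondecreasing in $s$. If $\rho\ge0$, each $V_n$ is also nonincreasing in $b$. Indeed, the first term in~\eqref{eq:vi} inherits this property, and the second has slope $\beta[\cP V_n(0,p_{11})-\cP V_n(s,p_{01})]\le0$ in $b$.

For either sign of $\rho$, concavity in $b$ and monotonicity in $s$ give $s+\beta\cP V_n(s,\cT(b))\ge\cA V_n(s,b)$. So $\cA V_n\le V_{n+1}\le\lambda+\cA V_n$, and by induction
\begin{equation}\label{eq:sandwich}
\cA^n0\le V_n\le\cA^n0+\frac\lambda{1-\beta}.
\end{equation}
Direct substitution shows that $\cA^n0=k_n(b)s+r_n(b)$, where $k_0=r_0=0$ and
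\begin{align*}
k_{n+1}(b)&=1+\gamma(1-b)k_n(p_{01}),\\
r_{n+1}(b)&=\beta b\,(k_n+r_n)(p_{11})+\beta(1-b)(k_n+r_n)(p_{01}).
\end{align*}
In particular $k_n(p_{01})=\sum_{j<n}(\gamma p_{00})^j$. If $\gamma p_{00}\ge1$, then $V(s,b)\ge r_{n+1}(b)\ge\beta(1-b)n$ for all $n$, so $V(s,b)=\infty$ for $b<1$.

If $\gamma p_{00}<1$, then $k_n(b)\to1+(1-b)\gamma/(1-\gamma p_{00})$, and the $r_n$ are uniformly bounded. Costs are nonnegative, so $V_n$ increases to a limit $V_\infty\le V$. This limit satisfies b) by~\eqref{eq:sandwich}, and it satisfies c). By monotone convergence it is a fixed point of~\eqref{eq:vi}. Iterate this fixed point equation under a stationary policy that attains the minimum. Since $V_\infty\ge0$, the cost of that policy is at most $V_\infty$. Hence $V_\infty=V$, and the policy is optimal. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}
Case i) $\beta<1$. Since $h_n\to h$ uniformly, all the functions in~\eqref{eq:defs} converge. If $v(s_1)>0$, then $v_n>0$ on $[s_1,\infty)$ for large $n$. So (P4) passes to the limit, which gives a).

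The function $X_{n+1}(s,\cdot)$ is Lipschitz with derivative $G_{n+1}$ almost everywhere. By~\eqref{eq:intercept}, the ratio $\bigl(X_{n+1}(s,b)-\beta\cP[\lambda-Y_n(\cdot,p_{01})](s)\bigr)/b$ is therefore nondecreasing in $b$. This property also passes to the limit. Next, (P1) reads $(1-b)F_n+Y_n+bD_n\le\lambda+F_n$. Thus $D_n(\cdot,b)\le F_n+\lambda/b\le F_0+\lambda/b$ for $b>0$. As $\cT(b)\ge p_{01}$, we get $0\le D^0_{n+1}\le\cP F_0+\lambda/p_{01}$, and so
\begin{equation}\label{eq:lip}
|W(s,b)-W(s,b')|\le\bigl(\cP F_0(s)+\lambda/p_{01}\bigr)|b-b'|.
\end{equation}
This completes b). Part c) is Proposition~\ref{prop:vi}a).

Case ii) $\beta=1$. We use the vanishing discount method~\cite[Ch.~5]{HL}, which is applied to this channel model in~\cite{DSB}. Now $a^2p_{00}<1$, so Case i) applies to every discount factor $\alpha\in(0,1)$. We mark the corresponding objects by a superscript $\alpha$. Let $\ell(s):=s+\lambda$. By~\eqref{eq:F0},
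\[
0\le F^\alpha\le F_0^\alpha\le\bar F:=\sum_{j\ge0}p_{00}^{\,j}\,\cP^{j+1}\ell,
\]
and $\bar F$ is a finite affine function that does not depend on $\alpha$. The normalization in~\eqref{eq:rel} gives
\[
0\le g^\alpha=1+\cP\bigl[p_{10}F^\alpha+Y^\alpha(\cdot,p_{11})\bigr](0)\le1+\lambda+\cP\bar F(0).
\]
Hence the functions $h^\alpha=s-g^\alpha+(1-b)F^\alpha+Y^\alpha$ have linear growth with a common constant. By Lemma~\ref{lem:kernel}a) and~\eqref{eq:lip}, the $W^\alpha$ are uniformly bounded and equicontinuous on compact subsets of $\bR_+\times[0,1]$.

By the Arzel\`a-Ascoli theorem, there is a sequence $\alpha_j\uparrow1$ along which $g^{\alpha_j}\to g$ and $W^{\alpha_j}$ converges locally uniformly. Then $h^{\alpha_j}$ converges to a function $h\ge-g$ of linear growth. By dominated convergence, $(g,h)$ solves~\eqref{eq:rel} with $\beta=1$. Parts a) and b) pass to the limit as in Case i).

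It remains to prove c). Sum~\eqref{eq:rel} along the trajectory of the policy in c), starting from $(s,b)$. The expected cost of the first $N$ slots equals
\[
Ng+h(s,b)-\bE\,h\bigl(e(N)^2,b(N)\bigr)\le(N+1)g+h(s,b).
\]
So the average cost of this policy is at most $g$. On the other hand, every nonnegative sequence $(a_t)$ satisfies the Abelian inequality
\[
\limsup_{\alpha\uparrow1}\,(1-\alpha)\sum_t\alpha^ta_t\le\limsup_{N\to\infty}\frac1N\sum_{t<N}a_t .
\]
Hence the average cost of any policy is at least
\[
\lim_{j\to\infty}(1-\alpha_j)V^{\alpha_j}(s,b)=\lim_{j\to\infty}\bigl(g^{\alpha_j}+(1-\alpha_j)h^{\alpha_j}(s,b)\bigr)=g.
\]
This proves c). \hfill$\blacksquare$

\end{document}
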